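# Optimal cutoffs and exact minimax constants for finite-order density estimation on spheres of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiadis and Percival proved that a spectral kernel estimator of a Hölder density on $\mathbb S^1$ or $\mathbb S^2$ keeps the optimal pointwise rate when its series is cut at a sufficiently high index. We determine the minimax pointwise risk on $\mathbb S^d$ for every smoothness, sample size and cutoff, up to constants independent of $d$. We also find the smallest admissible order of the cutoff for their estimator. As $d\to\infty$, we obtain the exact minimax constant for every smoothness, uniformly in the sample size. We identify the cutoffs at which kernel estimators attain this constant, and we compute their exact risk for all cutoffs below an explicit threshold.

## 1. Introduction

Suppose that we observe independent directions $X_1,\dots,X_n$ with a common density $f$ on the sphere $\mathbb S^d$, and that we only know $f$ to have smoothness $s>0$. A natural way to estimate $f$ is to expand the empirical measure in spherical harmonics and damp the high frequencies.

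Kernel methods for spherical data go back at least to Hall, Watson and Cabrera [12]. Needlet estimators were developed in [1, 13], and spectral kernel estimators on general metric spaces in [5, 6]. In fixed dimension, the optimal pointwise mean squared error has order $n^{-2s/(2s+d)}$.

A computation can use only the harmonics up to some degree $N$. Georgiadis and Percival [9, Theorem 3.1] showed, for $d\in\{1,2\}$, that the optimal rate survives truncation at
$$N_s\asymp n^{\frac{r+s}{(2s+d)(r-d)}},$$
where $r$ is the decay exponent of the damping. This is a sufficient condition, the constant in the risk bound is unspecified, and the case $d>2$ is left open. We consider the following problem.

*Question:* What is the best accuracy available at order $N$ in dimension $d$, and how large must $N$ be for the truncation to cost nothing?

Section 3 answers this up to constants that do not depend on $d$. Let $k$ be the largest integer below $s$. On a Hölder ball of radius one, the minimax risk among all estimators of order $N$, linear or not, is comparable to
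$$d^{-k}\Big(n^{-\frac{1}{2s+d}}+\frac{d}{N+d}\Big)^{2s}$$
for all $n$, $N$ and $d$. We also replace $N_s$ by a necessary and sufficient cutoff for the estimator implemented in [9].

Section 4 gives exact constants as $d\to\infty$, with no growth condition linking $n$ and $d$. The closest earlier result is due to Young [20], who found the exact high-dimensional pointwise risk in Euclidean regression with smoothness at most two. Here the smoothness is arbitrary and the order of the estimator is constrained. Further comparisons appear in Remarks 3.3 and 4.2.

Section 5 concludes, and Section 6 (the Appendix) gives the proofs.

**Notation.** We write $s=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$, and we put $a=k/2$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. We write $A\asymp B$ if $A/B$ lies between two positive constants, and $A\sim B$ if $A/B\to1$.

## 2. Background

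### 2.1. The underlying geometry

Let $\operatorname{dist}$ be the geodesic distance and $\sigma$ the uniform *probability* measure on $\mathbb S^d$. Densities are taken with respect to $\sigma$, and $\bar\phi=\int\phi\,d\sigma$. We fix a pole $x_0$ and regard functions of $\theta=\operatorname{dist}(x_0,\cdot)$ as functions on the sphere. On these, the negative Laplacian is
$$L=-\partial_\theta^2-(d-1)\cot\theta\,\partial_\theta .$$

A cap of radius $\theta$ has measure $V(\theta)=c_d\int_0^\theta\sin^{d-1}u\,du$, where $c_d\ge1/\pi$. For $\theta\le\pi/2$ we have $V(\theta)=c_d\sin^d\theta\int_0^1y^{d-1}(1-y^2\sin^2\theta)^{-1/2}dy$ and $V(\theta)\le\theta V'(\theta)$. Hence, in this range,
$$\frac{\sin^d\theta}{\pi d}\le V(\theta)\le\frac{\sin^d\theta}{2},\qquad \frac{V(\theta)}{V'(\theta)}\le\frac{\tan\theta}{d}\wedge\frac\pi2. \tag{2.1}$$

### 2.2. Gegenbauer polynomials and spherical harmonics

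See [7] for the following facts. On harmonics of degree $\ell$, the operator $L$ has eigenvalue $\lambda_\ell=\ell(\ell+d-1)$. The space $\Pi_N$ of spherical polynomials of degree at most $N$ satisfies
$$\dim\Pi_N\le2\binom{N+d}{d}\le2\Big(\frac{e(N+d)}{d}\Big)^d. \tag{2.2}$$
Let $p_\ell$ be the Gegenbauer polynomials, normalized so that the functions $p_\ell(\cos\theta)$ are orthonormal in $L^2(\sigma)$. The projection onto degree $\ell$ has kernel $p_\ell(1)p_\ell(\langle x,y\rangle)$. Moreover,
$$up_\ell(u)=\omega_\ell p_{\ell+1}(u)+\omega_{\ell-1}p_{\ell-1}(u),\qquad 4\omega_\ell^2=1-\frac{(d-1)(d-3)}{(2\ell+d)^2-1}\quad(\ell\ge1), \tag{2.3}$$
with $\omega_\ell>0$.

### 2.3. Density estimation on spheres

Put $[\phi]=\sup_{x\ne y}|\phi(x)-\phi(y)|/\operatorname{dist}(x,y)^\alpha$. For $H>0$ and $M\ge2$, let $\mathcal F$ be the set of continuous densities with
$$\|f\|_\infty\le M,\qquad [L^af]\le H.$$
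These are the Hölder balls of [9]. The risk of an estimator is
$$\mathcal R(\widehat f)=\sup_{f\in\mathcal F}\ \sup_{x\in\mathbb S^d}\mathbb E_f\big(\widehat f(x)-f(x)\big)^2.$$

A *kernel estimator of order $N$* has the form
$$\widehat f_K(x)=\frac1n\sum_{j=1}^nK(\langle x,X_j\rangle),\qquad K=1+\sum_{\ell=1}^N\kappa_\ell\,p_\ell(1)p_\ell, \tag{2.4}$$
with arbitrary deterministic $\kappa_\ell\in\mathbb R$. We identify $K$ with the operator having multipliers $1,\kappa_1,\dots,\kappa_N,0,\dots$. Then
$$\mathbb E_f\widehat f_K=Kf,\qquad \operatorname{Var}_f\widehat f_K(x)\le\frac Mn\|K\|_2^2,\qquad \|K\|_2^2=1+\sum_{\ell=1}^N\kappa_\ell^2p_\ell(1)^2. \tag{2.5}$$
We study three minimax risks,
$$R_n\le R_{n,N}\le R^{\rm ker}_{n,N}.$$
They are the infima of $\mathcal R$ over all estimators, over all $\Pi_N$-valued estimators, and over the estimators (2.4), respectively.

We record the earlier result for the symbol implemented in [9].

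**Theorem 2.1** ([6]; [9, Theorems 2.1 and 3.1]). *Fix $d\in\{1,2\}$ and $s,H,M$. Let $r$ be the smallest integer larger than $s+2d+1$, and put $h_n=n^{-1/(2s+d)}$. Let $\widetilde f_N$ be the estimator (2.4) with $\kappa_\ell=g_\ell:=(1+(h_n\sqrt{\lambda_\ell})^r)^{-1}$. Then $\mathcal R(\widetilde f_N)=O(h_n^{2s})$ for $N=\infty$, and also for an explicit $N=N_s\asymp h_n^{-(r+s)/(r-d)}$.*

## 3. Rate-optimal estimators of minimal order

Our results involve three quantities:
$$\Lambda=Hd^{-k/2},\qquad h=1\wedge(n\Lambda^2)^{-\frac1{2s+d}},\qquad b=\frac d{N+d}. \tag{3.1}$$
Here $h$ is the resolution allowed by the sample, and $b$ is the resolution allowed by the cutoff.

Our estimators are built from a nonnegative kernel $Q_N$ of order $N$. Put $m=\lfloor N/2\rfloor$ and $q=\lfloor m/(2\sqrt d)\rfloor$. If $q\le1$, set $Q_N=1$. Otherwise set
$$Q_N=\frac{\big(\sum_\ell w_\ell p_\ell\big)^2}{\sum_\ell w_\ell^2},\qquad w_\ell=\sin^2\frac{\pi(m-\ell)}q\ \mathbf 1_{\{m-q\le\ell\le m\}}. \tag{3.2}$$

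**Theorem 3.1.** *Let $s>0$ and $M\ge2$. For all $d,n\ge1$, $N\ge0$ and $H>0$,*
$$R_n\asymp1\wedge\Lambda^2h^{2s},\qquad R_{n,N}\asymp R^{\rm ker}_{n,N}\asymp1\wedge\Lambda^2(h\vee b)^{2s},$$
*with constants depending only on $s$ and $M$. The upper bounds are attained either by $K=1$ or by*
$$K=I-(I-Q_{N'})^{k+1},$$
*where $N'\le N$ is the largest integer with $d/(N'+d)\ge2(h\vee b)$.*

Thus, whenever $R_n\to0$, rate-optimal estimators of order $N$ exist if and only if $N+d$ is at least a constant multiple of $d/h$.

The estimator of Theorem 2.1 needs a larger order than this, because its multipliers jump at the cutoff. The next result says exactly how much larger.

**Proposition 3.2.** *In the setting of Theorem 2.1, let $N=N(n)$. Then $\mathcal R(\widetilde f_N)=O(h_n^{2s})$ if and only if $\liminf N/N^*>0$, where*
$$N^*=h_n^{-1}(\log n)^{\frac1{r+s}}\quad(d=1),\qquad N^*=h_n^{-\frac{r+s}{r+s-1/2}}\quad(d=2).$$

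**Remark 3.3.**

(a) For $s=1$ on $\mathbb S^2$, the cutoff in [9] has order $n^{2/5}$. Proposition 3.2 lowers it to $n^{4/15}$ for the same estimator. Theorem 3.1 attains $n^{1/4}$ and shows that no estimator can use a smaller order.

(b) In fixed dimension, the sufficiency of $N\asymp n^{1/(2s+d)}$ is already implicit in the use of compactly supported symbols and needlets [1, 5, 13]. The constants there depend on $d$ in an unspecified way. The new content of Theorem 3.1 is the matching dependence on $n$, $N$, $H$ and $d$ together.

(c) For $s\le1$, the approximation order $(d/N)^s$ and the use of squared Gegenbauer sums go back to Newman and Shapiro [17]. The window in (3.2) is of Fejér–Korovkin type. Boolean sums $I-(I-Q)^{k+1}$ are a standard way to raise the approximation order; see [19] for the sphere.

(d) Once the multipliers are tabulated, (2.3) evaluates the estimator at a point in $O(n(N+d))$ operations.

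## 4. Exact constants

For $0\le\vartheta\le\pi/2$, define
$$\Phi_s(\sin\vartheta)=\frac{\alpha}{\Gamma(a+1)}\int_0^\vartheta(\log\sec\theta)^a(\vartheta-\theta)^{\alpha-1}d\theta. \tag{4.1}$$
In particular, $\Phi_s(x)=(\arcsin x)^s$ when $s\le1$.

The function $\theta^{-2}\log\sec\theta$ increases from $1/2$. The substitution $\theta=\vartheta v$ therefore shows that
$$\vartheta\mapsto\Phi_s(\sin\vartheta)/\vartheta^s\quad\text{is positive, continuous and nondecreasing on }[0,\pi/2]. \tag{4.2}$$
Its value at zero is
$$A_s=\frac{k!\,\Gamma(\alpha+1)}{2^{k/2}\,\Gamma(k/2+1)\,\Gamma(s+1)}.$$
Finally, put $\gamma=2e/(3\sqrt3)=1.046\ldots$

**Theorem 4.1.** *Fix $s>0$ and $M\ge2$. Let $d\to\infty$, and let $n,N,H$ depend on $d$ in any way such that $\Lambda\Phi_s(h\vee b)\le1/2$.*

*(i) The minimax risk satisfies*
$$R_n\sim\Lambda^2\Phi_s(h)^2.$$

*(ii) Kernel estimators of order $N$ satisfy*
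$$(1-o(1))\Lambda^2\Phi_s(h\vee b)^2\le R_{n,N}^{\rm ker}\le(1+o(1))\Lambda^2\Phi_s\big(1\wedge(\gamma h\vee b)\big)^2.$$
*In particular, $R_{n,N}^{\rm ker}\sim\Lambda^2\Phi_s\big(\frac d{N+d}\big)^2$ whenever $N+d\le d/(\gamma h)$.*

*(iii) If $Nh/d\to\infty$, then $R_{n,N}^{\rm ker}\sim R_n$. Conversely, if $R_{n,N}^{\rm ker}\sim R_n$ and $\limsup h<1$, then $Nh/d\to\infty$.*

The estimators behind the upper bounds are given explicitly in (6.12). The size condition ensures that the least favourable functions are densities bounded by $M$.

**Remark 4.2.**

(a) If $h\to0$, part (i) reads
$$R_n\sim A_s^2\,d^{-k}H^{\frac{2d}{2s+d}}\,n^{-\frac{2s}{2s+d}}.$$
For example, $A_1=1$, $A_2=(2\pi)^{-1/2}$ and $A_3=1/6$. If $H$ is fixed and $\log n=O(d)$, then $h$ stays away from zero, and the curvature of the sphere enters through $\Phi_s$.

(b) Since the sequences are arbitrary, the relative error in (i) is at most some $\varepsilon_d\to0$ that does not depend on $n$. The result therefore also applies to a large fixed dimension as $n\to\infty$.

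(c) When $h\to0$, the cutoff $N\sim d/(\gamma h)$ has asymptotic risk exactly $\gamma^{2s}$ times the minimax risk. For $s=1$ the loss is below ten percent. By (iii), no constant multiple of this cutoff removes the loss entirely.

(d) Donoho and Liu [8] showed that affine estimators of linear functionals are nearly minimax. Young [20, Theorems 6 and 7] gives nearly sharp constants in fixed dimension and exact ones as $d\to\infty$, for regression over Euclidean Hölder classes of order at most two. For $s\le1$ and $h\to0$, part (i) is the spherical density analogue of his result. For $s>1$, our classes are defined through powers of $L$, as in [9], and are not those of [20]. Growing dimension under integrated losses is studied in [2, 15, 16]. We know of no earlier counterpart of the lower bounds involving $N$ in (ii) and (iii).

## 5. Conclusion

The accuracy of a finite-order estimator on $\mathbb S^d$ is governed by the larger of the two resolutions $h$ and $d/(N+d)$. This extends [9, Theorem 3.1] to all dimensions, with the optimal cutoff and matching lower bounds. In high dimension it also gives the exact minimax risk.

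Some questions remain open. When $\gamma^{-1}<h/b=O(1)$, Theorem 4.1 only brackets the constant. Its exact lower bounds in terms of $N$ concern kernel estimators; for nonlinear estimators of order $N$ we have the bounds of Theorem 3.1. Our estimators also use $s$ and $H$, and we have not addressed adaptation.

## 6. Appendix

Throughout, $\varepsilon\in(0,1/2]$ is fixed. Unless stated otherwise, $c$ and $C$ depend only on $s,M,\varepsilon$. The letter $\vartheta$ denotes an angle in $(0,\pi/2)$ with $\sin\vartheta\le1-\varepsilon$, and we put
$$\tau=\log\sec\vartheta\asymp\vartheta^2,\qquad t=\tau/d,\qquad \theta(y)=\arccos e^{-y}.$$
Then $t^a\vartheta^\alpha H\asymp\Lambda\vartheta^s\asymp\Lambda\Phi_s(\sin\vartheta)$. For $k\ge1$, integration by parts in (4.1) gives
$$\Phi_s(\sin\vartheta)=\frac1{\Gamma(a)}\int_0^\tau y^{a-1}(\vartheta-\theta(y))^\alpha dy. \tag{6.1}$$
This formula also holds for $\vartheta=\pi/2$ and $\tau=\infty$.

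### 6.1. Averaging operators

All operators on the sphere used below are multipliers, so they commute with each other and with rotations. We write $\|A\|$ for the operator norm on $C(\mathbb S^d)$.

Given $x$ and $y$, the plane rotation $O$ taking $x$ to $y$ moves no point farther than $\operatorname{dist}(x,y)$. Since $A\phi(y)-A\phi(x)=A(\phi\circ O-\phi)(x)$, we get
$$[A\phi]\le\|A\|\,[\phi]. \tag{6.2}$$
In particular, $[(I-e^{-vL})\phi]\le2[\phi]\wedge v[L\phi]$ for smooth $\phi$. The first formula below then implies the second:
$$L^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(I-e^{-vL})\frac{dv}{v^{3/2}},\qquad [L^{1/2}\phi]^2\le C[\phi][L\phi]. \tag{6.3}$$

Let $S_\theta\phi(x)$ be the mean of $\phi$ over the points at distance $\theta$ from $x$. An *average* is an operator $\mathbb ES_\Theta$, where the *radius* $\Theta\in[0,\pi]$ is random. It has norm one, and its multiplier at $\ell=1$ is $\mathbb E\cos\Theta$. Matching points along geodesics from $x$ shows that, under any coupling,
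$$\|(\mathbb ES_\Theta-\mathbb ES_{\Theta'})\phi\|_\infty\le[\phi]\,(\mathbb E|\Theta-\Theta'|)^\alpha. \tag{6.4}$$
The product formula for a difference of cosines gives
$$|\cos\theta-\cos\theta'|\ge2\pi^{-2}\theta'\,|\theta-\theta'|\qquad(0\le\theta\le\pi,\ 0\le\theta'\le\pi/2). \tag{6.5}$$

The heat operator $e^{-yL/d}$ is an average; call its radius $\Theta_y$. The eigenvalues $\lambda_1$ and $\lambda_2$ give $\mathbb E\cos\Theta_y=e^{-y}$ and
$$\operatorname{Var}\cos\Theta_y=\frac{e^{-2y}}{d+1}\Big(e^{2y}-1-2y+d\big(e^{-2y/d}-1+2y/d\big)\Big)\le\frac{2y^2}d.$$
By (6.5),
$$\mathbb E|\Theta_y-\theta(y)|\le\frac{Cy}{\theta(y)\sqrt d}. \tag{6.6}$$
For $y\le\tau$, the right side is at most $C\vartheta/\sqrt d$.

**Lemma 6.1.** *The quantity $\sup_{f\in\mathcal F}\|f-1\|_\infty$ is at most $C\Lambda$. As $d\to\infty$, it is at most $(1+o(1))\Lambda\Phi_s(1)$.*

*Proof.* The global mean is an average whose radius $\Theta_\infty$ has expectation $\pi/2$. For $k=0$, apply (6.4).

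For $k\ge1$, the function $\phi=L^af$ has mean zero, and
$$f-1=\frac{d^{-a}}{\Gamma(a)}\int_0^\infty y^{a-1}e^{-yL/d}\phi\,dy.$$
The spherical heat kernel is a nonincreasing function of the distance [4]. We may therefore couple the radii so that $\Theta_y\le\Theta_\infty$. Then (6.4) gives $\|e^{-yL/d}\phi\|_\infty\le H(\pi/2-\mathbb E\Theta_y)^\alpha$.

Pairing $\theta$ with $\pi-\theta$ and using the same monotonicity, we find
$$\frac\pi2-\mathbb E\Theta_y=\mathbb E\arcsin\cos\Theta_y\le\frac\pi2\,\mathbb E\cos\Theta_y=\frac\pi2e^{-y}.$$
This proves the first claim. The second follows from (6.6), dominated convergence and (6.1). ∎

Call an average *concentrated at $\vartheta$* if $\mathbb E(\Theta-\vartheta)^2\le C\vartheta^2/d$.

**Lemma 6.2.**

*(i) If $A$ is concentrated at $\vartheta$, then $I-A=tLB$ with $\|B\|\le C$.*

*(ii) If $\|A\|\le1$ and $I-A=tLB$, then for $f\in\mathcal F$ and $p\in\{0,\frac12,1,\dots,a\}$,*
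$$[(tL)^p(I-A)^kf]\le C(1+\|B\|)^kt^aH.$$

*Proof.* (i) For smooth $\phi$, the divergence theorem gives
$$V'(\theta)\,\partial_\theta S_\theta\phi(x)=-\int_{\operatorname{dist}(x,\cdot)<\theta}L\phi\,d\sigma=\int_{\operatorname{dist}(x,\cdot)>\theta}L\phi\,d\sigma.$$
Hence $I-S_\theta=LB_\theta$ with $\|B_\theta\|\le\int_0^\theta(V\wedge(1-V))/V'$. By (2.1), this is always at most $\pi^2/2$. It is at most $C\theta^2/d$ when $\theta\le\arcsin(1-\varepsilon/2)$. By Chebyshev's inequality, $\Theta$ exceeds that angle with probability at most $C\vartheta^2/d$. Thus $B=t^{-1}\mathbb EB_\Theta$ has bounded norm.

(ii) Let $Y=tL(I+tL)^{-1}$. Comparing multipliers gives
$$I-A=Y(B+I-A),\qquad (tL)^pY^k=(I-Y)^{a-p}\,Y^{a+p}\,(tL)^a.$$
Nonnegative powers of $I-Y=(I+tL)^{-1}$ are mixtures of heat operators and have norm one. The binomial series then gives $\|Y^{a+p}\|\le\sum_j|\binom{a+p}j|<\infty$. Now apply (6.2). ∎

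### 6.2. The kernels $Q_N$

The next estimate is a form of the classical bound for incomplete polynomials of Lachance, Saff and Varga [14]. We include its proof. Put
$$\Upsilon(v)=\int_v^1\frac{\sqrt{1-y^2}}y\,dy=\log\frac{1+\sqrt{1-v^2}}v-\sqrt{1-v^2}.$$

**Lemma 6.3.** *Let $1\le\nu<D$ be integers, and let $U(\theta)=\sin^\nu\theta\,P(\cos\theta)$ with $\deg P\le D-\nu$. If $v=D\sin\theta/\nu\in(0,1]$, then*
$$|U(\theta)|\le\|U\|_\infty e^{-\nu\Upsilon(v)}.$$

*Proof.* Put $\xi=(1-\nu^2/D^2)^{1/2}$. Off the segment $[-\xi,\xi]$, define
$$g(z)=\operatorname{Re}\int_\xi^z\frac{D\sqrt{w^2-\xi^2}}{w^2-1}\,dw,$$
where the root behaves like $w$ at infinity. The residues at $\pm1$ equal $\nu/2$, and the residue at infinity is real. So $g$ is single-valued. It vanishes on the segment and equals $D\log|z|+O(1)$ at infinity.

It follows that $\frac\nu2\log|1-z^2|+\log|P(z)|-g(z)$ is subharmonic off the segment and bounded above. By the maximum principle, it is at most $\log\|U\|_\infty$. For $\theta\le\pi/2$, the substitution $1-w^2=(\nu y/D)^2$ gives $g(\cos\theta)\le-\nu\Upsilon(v)$. The case $\theta>\pi/2$ is symmetric. ∎

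**Lemma 6.4.** *If $b=d/(N+d)\le1-\varepsilon$, then $Q_N$ is an average concentrated at $\vartheta=\arcsin b$, and*
$$\|Q_N\|_2^2\le Cd^2(\gamma/b)^d.$$

*Proof.* The kernel is nonnegative and has integral one. Note that $N\ge\varepsilon(N+d)$. If $q\le1$, then $N\le9\sqrt d$, so $d$ and $N$ are bounded and both claims are trivial. Assume $q\ge2$.

For $m-q\le\ell\le m$ we have $\ell\ge2$ and $0\le N-2\ell\le3N/(4\sqrt d)$. By (2.3),
$$2\omega_\ell=\cos\vartheta+O(b^2/\sqrt d).$$
The second differences of $(w_\ell)$ are $O(q^{-2})=O(b^2/d)$. Hence the coefficients of $(u-\cos\vartheta)\sum w_\ell p_\ell(u)$ in the basis $(p_\ell)$ satisfy
$$\omega_{\ell-1}w_{\ell-1}+\omega_\ell w_{\ell+1}-w_\ell\cos\vartheta=O(b^2/\sqrt d).$$
At most $q+1$ of them are nonzero, and $\sum w_\ell^2\ge cq$. Parseval's identity gives $\mathbb E(\cos\Theta-\cos\vartheta)^2\le Cb^4/d$. Concentration follows from (6.5).

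For $d=1$ we have $\|Q_N\|_2^2\le\|Q_N\|_\infty\le2m+1\le1/b$.

For $d\ge2$, put $U=Q_N(\cos\theta)V'(\theta)$, $\nu=d-1$, $D=N+d$ and $b_1=\nu/D$. Then $U$ is a trigonometric polynomial of degree at most $D$ with $\int_{-\pi}^\pi|U|=2$. Bernstein's inequality $\|U'\|_\infty\le D\|U\|_\infty$ therefore implies $\|U\|_\infty\le2D$. With $v=\sin\theta/b_1$,
$$\|Q_N\|_2^2=\int_0^\pi\frac{U^2}{V'}\,d\theta\le\pi b_1^{-\nu}\int_0^\pi U^2v^{-\nu}d\theta.$$
The region $v>1$ contributes at most $2D$ to the last integral.

The region $v\le1$ has length at most $\pi b_1$. The function $e^{-2\Upsilon(v)}/v$ has logarithmic derivative $(2\sqrt{1-v^2}-1)/v$. Its maximum is thus attained at $v=\sqrt3/2$, where it equals $\gamma$. By Lemma 6.3, this region contributes at most $4\pi b_1D^2\gamma^\nu$.

Since $D=d/b$ and $(b/b_1)^\nu\le e$, the claim follows. ∎

### 6.3. Test densities

**Lemma 6.5.** *There is a smooth function $\psi$ on $\mathbb S^d$, depending only on $\theta$ and nonincreasing in it, with $\psi(x_0)=1$ and $\psi=0$ for $\theta\ge\vartheta$, such that*
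$$[L^j\psi]\le Cd^j\vartheta^{-2j-\alpha}\quad(j=0,\dots,k),\qquad [L^a\psi]\le\frac{(1+\varepsilon+C/d)\,d^a}{\Phi_s(\sin\vartheta)}.$$

*Proof.* Use the variable $u=\tau^{-1}\log\sec\theta$, which is smooth on the open hemisphere. Let $\chi$ be smooth on $[0,\infty)$ and zero on $[1,\infty)$. We identify $\chi$ with the function $\chi(u)$, extended by zero to the sphere.

Call $\chi$ *regular* if each derivative is bounded in terms of its order, $s$ and $\varepsilon$ only. Since $|\nabla u|\le C/\vartheta$ on the cap, regular functions satisfy $[\chi]\le C\vartheta^{-\alpha}$. Direct differentiation gives
$$tL\chi=-\chi'+d^{-1}\mathcal E\chi,\qquad \mathcal E\chi=-(e^{2\tau u}-1)(\chi'+\chi''/\tau). \tag{6.7}$$
The map $\mathcal E$ preserves regularity. So does the Marchaud half-derivative
$$(-\partial)^{1/2}\chi=\frac1{2\sqrt\pi}\int_0^\infty(\chi-\chi_v)\frac{dv}{v^{3/2}},\qquad \chi_v=\chi(\cdot+v).$$
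We claim that, for regular $\chi$,
$$[(tL)^a\chi-(-\partial)^a\chi]\le C\vartheta^{-\alpha}/d. \tag{6.8}$$
For integer powers, this follows by iterating (6.7). Next, (6.7) gives
$$\partial_w\big(e^{-(v-w)tL}\chi_w\big)=d^{-1}e^{-(v-w)tL}\mathcal E\chi_w,$$
and $\chi_w=0$ for $w\ge1$. Integrating over $0\le w\le v$ and using (6.2), we obtain
$$[e^{-vtL}\chi-\chi_v]\le C\vartheta^{-\alpha}(v\wedge1)/d.$$
By (6.3), this proves (6.8) for the power $1/2$. Applying that case to $(tL)^j\chi$ proves it for the power $j+1/2$.

We now choose $\chi$. For small $\delta>0$, mollify the function $w\mapsto(1-\delta-(w\vee\delta))_+^\alpha$ with a nonnegative kernel supported in $[-\delta/2,\delta/2]$. The result $\beta_0$ is nonincreasing, constant near $0$, and zero on $[1,\infty)$. Its $\alpha$-Hölder constant is at most one, and it is within $(3\delta)^\alpha$ of $(1-w)_+^\alpha$ for $w\ge0$.

Put $\beta(u)=\beta_0(\theta(\tau u)/\vartheta)$. On the sphere this is $\beta_0(\theta/\vartheta)$, so $[\beta]\le\vartheta^{-\alpha}$. Since $\theta(y)/\sqrt y$ is smooth and positive on $[0,\infty)$, the function $\beta$ is regular once $\delta=\delta(s,\varepsilon)$ is fixed. Take $\chi=\beta$ if $k=0$, and otherwise
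$$\chi(u)=\frac1{\Gamma(a)}\int_0^\infty v^{a-1}\beta(u+v)\,dv.$$
This Weyl integral is regular and nonincreasing, and $(-\partial)^a\chi=\beta$. By (6.8),
$$[L^a\chi]\le(1+C/d)\,t^{-a}\vartheta^{-\alpha}.$$
By (6.1), or directly if $k=0$, a small enough $\delta$ gives
$$\chi(0)\ge(1+\varepsilon)^{-1}\tau^{-a}\vartheta^{-\alpha}\Phi_s(\sin\vartheta)\ge c.$$
Thus $\psi=\chi/\chi(0)$ satisfies the bound for $L^a$. The bounds for $L^j$ follow from (6.7). ∎

Consequently, the densities $f_\pm=1\pm\eta(\psi-\bar\psi)$ belong to $\mathcal F$ whenever
$$0\le\eta\le1\wedge\frac{\Lambda\Phi_s(\sin\vartheta)}{1+\varepsilon+C/d}. \tag{6.9}$$

### 6.4. Proof of Theorem 3.1

*Upper bounds.* Take $\varepsilon=1/2$ and put $\rho=h\vee b$. By Lemma 6.1, the estimator $1$ has risk at most $M^2\wedge C\Lambda^2$. This suffices if $\rho>1/8$ or $\Lambda\rho^s>1$.

Otherwise, $b'=d/(N'+d)$ lies in $[2\rho,4\rho]$ and is at most $1/2$. Let $\Theta$ be the radius of $Q_{N'}$. Lemmas 6.2 and 6.4, together with (6.4), give
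$$\|f-Kf\|_\infty\le(\mathbb E\Theta)^\alpha\,[(I-Q_{N'})^kf]\le C\Lambda b'^{\,s}. \tag{6.10}$$
Comparing multipliers, we also have
$$\|K\|_2^2\le4^{k+1}\|Q_{N'}\|_2^2\le Cd^2(\gamma/2)^dh^{-d}\le Ch^{-d}.$$
Since $h<1$, we have $1/n=\Lambda^2h^{2s+d}$. By (2.5), the variance is at most $C\Lambda^2h^{2s}$. Taking $N$ so large that $b\le h$ also gives the upper bound for $R_n$.

*The lower bound in terms of $h$.* We use Le Cam's two-point method [18], keeping $\varepsilon$ general for later use. Let $\sin\vartheta=(1-\varepsilon)h$, and let $\eta$ satisfy (6.9). The $\chi^2$-divergence of $f_\pm$ from the uniform density is at most $\eta^2V(\vartheta)$. By (2.1) and (3.1),
$$n\eta^2V(\vartheta)\le\xi:=\Big(\frac\eta{\Lambda h^s}\Big)^2(1-\varepsilon)^d.$$
The two laws of the sample are therefore within total variation $\sqrt{e^\xi-1}$. Also $f_\pm(x_0)=1\pm\eta(1-\bar\psi)$, with $\bar\psi\le V(\vartheta)$. Integrate the inequality $\frac12(z-\Delta)^2+\frac12(z+\Delta)^2\ge\Delta^2$ against the minimum of the two likelihoods. This gives
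$$R_n\ge\eta^2(1-V(\vartheta))^2\big(1-\sqrt{e^\xi-1}\big). \tag{6.11}$$
Taking $\varepsilon=1/2$ and $\eta=c(1\wedge\Lambda h^s)$ proves the required bound.

*The lower bound in terms of $b$.* We use the classical sign argument for widths. Let $\varepsilon=1/2$ and $\vartheta=b/6$, and take a maximal $2\vartheta$-separated set $\{y_i\}$. By (2.1) and (2.2), its size is at least
$$1/V(2\vartheta)\ge2(3/b)^d>\dim\Pi_N.$$
Hence there are weights with $\sum|z_i|=1$ and $\sum z_iP(y_i)=0$ for all $P\in\Pi_N$.

Let $\psi_i$ be the function of Lemma 6.5 centred at $y_i$, and put $\Psi=\sum\operatorname{sign}(z_i)\psi_i$. The open caps are disjoint, so $|\Psi|\le1$ and $[L^j\Psi]\le2[L^j\psi]$ for integers $j$. Using (6.3) when $k$ is odd, we get $[L^a\Psi]\le Cd^ab^{-s}$.

Thus $f=1+\eta(\Psi-\bar\Psi)$ lies in $\mathcal F$ for $\eta=c(1\wedge\Lambda b^s)$. Every $\Pi_N$-valued estimator satisfies $\sum z_i(f-\widehat f)(y_i)=\eta$. Jensen's inequality yields
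$$\eta^2\le\sum_i|z_i|\,\mathbb E_f(\widehat f-f)^2(y_i)\le\mathcal R(\widehat f).\qquad∎$$

### 6.5. Proof of Proposition 3.2

Here constants may also depend on $H$. Each of the two conditions implies $N\ge c/h_n$ for large $n$; for the risk bound this follows from Theorem 3.1. We may therefore assume this inequality.

Let $\Sigma_\ell$ be the orthogonal projection onto $\Pi_\ell$. The classical Lebesgue constants satisfy $\|\Sigma_\ell\|\asymp\log\ell$ for $d=1$, and $\|\Sigma_\ell\|\asymp\sqrt\ell$ for $d=2$ [10, 11]. Put
$$\Delta=(h_nN)^{-r}N^{-s}\|\Sigma_N\|.$$
Then $\Delta=O(h_n^s)$ is equivalent to $\liminf N/N^*>0$.

*Sufficiency.* By (2.5), the variance is $O(n^{-1}h_n^{-d})=O(h_n^{2s})$ for every $N$. By Theorem 2.1, the bias of $\widetilde f_\infty$ is $O(h_n^s)$. Summation by parts gives
$$\mathbb E_f(\widetilde f_\infty-\widetilde f_N)=g_{N+1}(f-\Sigma_Nf)+\sum_{\ell>N}(g_{\ell+1}-g_\ell)(f-\Sigma_\ell f).$$
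The bound (6.10) holds for any $N'\ge d$, so $f$ is within $C\ell^{-s}$ of $\Pi_\ell$. Hence $\|f-\Sigma_\ell f\|_\infty\le C\ell^{-s}\|\Sigma_\ell\|$. Since $|g_{\ell+1}-g_\ell|\le Ch_n^{-r}\ell^{-r-1}$, the displayed expression is $O(\Delta)$.

*Necessity.* For smooth even $F$ supported in $[-2,2]$, the norm of $F(\sqrt L/N)$ is bounded in terms of finitely many derivatives of $F$, uniformly in $N$. This follows from the kernel estimate [5, Theorem 3.1].

Choose a continuous $\phi$ with $\|\phi\|_\infty\le1$ and $\Sigma_N\phi(x_0)\ge\|\Sigma_N\|/2$. Let $\zeta$ be smooth and even, supported in $\{1/2\le|\lambda|\le2\}$, and equal to one on $[3/4,3/2]$. Put
$$\Psi=F(\sqrt L/N)\phi,\qquad F(\lambda)=\zeta(\lambda)\big((h_nN)^{-r}+|\lambda|^r\big).$$
Then $\Psi\in\Pi_{2N}$ has mean zero, $\|\Psi\|_\infty\le C$ and $\|L^a\Psi\|_\infty\le CN^k$. Bernstein's inequality gives $[L^a\Psi]\le CN^s$. So $f=1+cN^{-s}\Psi$ lies in $\mathcal F$, and
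$$\mathbb E_f\widetilde f_N=1+cN^{-s}(h_nN)^{-r}\,\Sigma_N\zeta(\sqrt L/N)\phi.$$
The operator $\Sigma_N-\Sigma_N\zeta(\sqrt L/N)$ has the smooth symbol $(1-\zeta)\mathbf 1_{[-1,1]}$, so its norm is bounded. The bias at $x_0$ is therefore at least $c\Delta-Ch_n^s$. ∎

### 6.6. Proof of Theorem 4.1: upper bounds

We first construct an operator with the optimal bias from the heat semigroup. We then replace its heat factor by a finite-order operator $J$ of small variance. Put
$$W(z)=\frac1{\Gamma(a+1)}\int_0^\infty(z+v)^ae^{-v}dv.$$
For $\mu\ge1$, define $K$ by
$$I-K=\big(I-J(I+\mu tL)^{-1}\big)^k\big(I-JW(tL)\big). \tag{6.12}$$

**Lemma 6.6.** *Let $J$ be a kernel of the form (2.4), of order $N'$, with $\|J\|\le1$. Suppose that $I-J=tLB$ with $\|B\|\le C$, and that $\|(J-S_\vartheta)\phi\|_\infty\le\delta\vartheta^\alpha[\phi]$ for all $\phi$. Then $K$ has the form (2.4) with order $N'$, and*
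$$\|K\|_2\le C(1+t\lambda_{N'})^a\|J\|_2,$$
$$\sup_{f\in\mathcal F}\|f-Kf\|_\infty\le\Lambda\Phi_s(\sin\vartheta)\Big(1+C\mu^{-1/2}+C\mu^k(\delta+d^{-\alpha/2})\Big).$$

*Proof.* Let $j_\ell$ be the multipliers of $J$. We have $\kappa_0=1$ and $|\kappa_\ell|\le2^k|j_\ell|(1+W(t\lambda_\ell))$. This proves the claims on the order and on $\|K\|_2$.

Put $\phi=L^af$, $G=e^{-tL}W(tL)$ and $A=J(I+\mu tL)^{-1}$. Then
$$f-Kf=(f-Gf)+\big((I-A)^k-I\big)(f-Gf)+(e^{-tL}-J)W(tL)(I-A)^kf.$$

*First term.* Since $1-e^{-z}W(z)=\Gamma(a+1)^{-1}\int_0^zv^ae^{-v}dv$, we have, degree by degree,
$$f-Gf=\frac1{\Gamma(a+1)}\int_0^tu^aLe^{-uL}\phi\,du. \tag{6.13}$$
For $k=0$ this is $\phi-e^{-tL}\phi$. For $k\ge1$, integration by parts turns it into
$$\frac{d^{-a}}{\Gamma(a)}\int_0^\tau y^{a-1}\big(e^{-yL/d}-e^{-\tau L/d}\big)\phi\,dy.$$
In both cases, (6.4), (6.6) and (6.1) give
$$\|f-Gf\|_\infty\le\Lambda\Phi_s(\sin\vartheta)+C\Lambda\vartheta^sd^{-\alpha/2}.$$

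*Second term.* Its norm is at most $2^k\|(I+\mu tL)^{-1}(f-Gf)\|_\infty$. By (6.13), this is at most
$$Ct^a\mu^{-1}\big\|\phi-(I+\mu tL)^{-1}\phi\big\|_\infty.$$
The resolvent is an average with $1-\mathbb E\cos\Theta\le\mu\tau$, so $\mathbb E\Theta\le C\sqrt\mu\,\vartheta$. By (6.4), the second term is at most $C\Lambda\vartheta^s\mu^{-1/2}$.

*Third term.* Repeated integration by parts gives
$$W(z)=W_*(z)+\sum_{p=a,a-1,\dots;\ p>0}\frac{z^p}{\Gamma(p+1)}.$$
Here $W_*=1$ for even $k$, and $W_*(z)=\pi^{-1/2}\int_0^\infty(z+v)^{-1/2}e^{-v}dv$ for odd $k$. Since $\|(tL+v)^{-1/2}\|\le v^{-1/2}$, we have $\|W_*(tL)\|\le1$ in both cases.

Moreover, $I-A=tL(B+\mu A)$. Lemma 6.2(ii) therefore yields
$$[W(tL)(I-A)^kf]\le C\mu^kt^aH.$$
Compare both $e^{-tL}$ and $J$ with $S_\vartheta$, using (6.4) and (6.6) for the former. The third term is then at most $C\mu^k(\delta+d^{-\alpha/2})\Lambda\vartheta^s$. ∎

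We now prove the upper bounds. Fix $\varepsilon<1/4$. Put $\rho=1\wedge(\gamma h\vee b)$ for part (ii), and $\rho=h$ for part (iii). If $\rho>1-3\varepsilon$, use $K=1$ and Lemma 6.1. Otherwise $1/n=\Lambda^2h^{2s+d}$, and we choose $J$ as follows.

*Part (ii).* Let $N'\le N$ be the largest integer with $b'=d/(N'+d)\ge(1+\varepsilon)\rho$. For large $d$ we have $b'\le(1+2\varepsilon)\rho\le1-\varepsilon$. Take $J=Q_{N'}$ and $\sin\vartheta=b'$. By Lemmas 6.2(i) and 6.4, the hypotheses of Lemma 6.6 hold with $\delta=Cd^{-\alpha/2}$.

*Part (iii).* Let $\sin\vartheta=(1+\varepsilon)h$ and $N'=N\wedge\lceil d^2/h\rceil$. Then $b'=d/(N'+d)=o(h)$. Let $T$ be the operator taking means over caps of radius $\vartheta$. Its radius satisfies $\Theta\le\vartheta$, and by (2.1),
$$\mathbb E(\vartheta-\Theta)=\frac1{V(\vartheta)}\int_0^\vartheta V\le\frac{\tan\vartheta}d.$$
So $T$ is concentrated at $\vartheta$. Take $J=TQ_{N'}$, for which $\|J\|_2^2\le1/V(\vartheta)$. We have
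$$I-J=(I-T)+T(I-Q_{N'}),\qquad J-S_\vartheta=(T-S_\vartheta)-T(I-Q_{N'}).$$
By Lemmas 6.2(i) and 6.4, the hypotheses of Lemma 6.6 hold with $\delta=C(d^{-\alpha/2}+(b'/h)^\alpha)=o(1)$.

In both parts, $t\lambda_{N'}\le Cd^3$ and $\|J\|_2^2\le Cd^2((1+\varepsilon)h)^{-d}$. By (2.5), the variance of $\widehat f_K$ is at most
$$C\Lambda^2h^{2s}d^{3k+2}(1+\varepsilon)^{-d}=o\big(\Lambda^2\Phi_s(\rho)^2\big).$$
Lemma 6.6 bounds the bias. Let $d\to\infty$, then $\mu\to\infty$, and finally $\varepsilon\to0$. By (4.2), $\Phi_s(x')/\Phi_s(x)\to1$ uniformly as $x'/x\to1$. Hence
$$R_{n,N}^{\rm ker}\le(1+o(1))\Lambda^2\Phi_s(\rho)^2$$
in both parts. Since $R_n$ does not depend on $N$, taking $N$ large also gives the upper bound in (i).

### 6.7. Proof of Theorem 4.1: lower bounds

In (6.11), take the largest $\eta$ allowed by (6.9). Then $\xi\to0$ and $V(\vartheta)\to0$. Letting $\varepsilon\to0$ completes the proof of (i), and hence of the first assertion of (iii).

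For the remaining claims, let $K$ be any kernel of order $N$. Put $D=N+d$ and
$$Z(\theta)=\int_0^\theta\big(K(\cos u)-1\big)V'(u)\,du=c_d\sin^d\theta\sum_{\ell=1}^N\frac{\kappa_\ell\,p_\ell(1)}{\lambda_\ell}\,p_\ell'(\cos\theta). \tag{6.14}$$
The second equality follows by integrating the eigenvalue equation of $p_\ell(\cos\theta)$ over a cap. Thus $Z$ is a trigonometric polynomial of degree at most $D$, vanishing at $0$ and $\pi$.

Let $\varphi$ be a smooth function on the sphere that decreases in $\theta$ from $1$ to $0$. For $f=1+\eta(\varphi-\bar\varphi)$, integration by parts gives
$$Kf(x_0)-f(x_0)=\eta\Big(\int_0^\pi Z\,|\varphi'|\,d\theta-1+\bar\varphi\Big). \tag{6.15}$$
Taking $\varphi=\psi$ from Lemma 6.5, we obtain, for $\eta$ as in (6.9),
$$\mathcal R(\widehat f_K)^{1/2}\ge\eta\Big(1-V(\vartheta)-\max_{[0,\vartheta]}|Z|\Big). \tag{6.16}$$
It remains to show that $Z$ is small on a suitable interval $[0,\vartheta]$ whenever the risk is small.

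**Lemma 6.7.** *In the setting of Theorem 4.1, suppose that $h\le C_0b$ and $\mathcal R(\widehat f_K)\le2\Lambda^2\Phi_s(h\vee b)^2$. Then $\|Z\|_\infty\le Cd^s$, where $C$ may depend on $C_0$.*

*Proof.* Assume $Z\not\equiv0$, and let $\theta_*\in[0,\pi]$ maximize $|Z|$. By Bernstein's inequality, $\theta_*$ is at distance at least $1/D$ from $0$ and $\pi$. For the same reason, $|Z|\ge\|Z\|_\infty/2$ on the interval $|\theta-\theta_*|\le1/(2D)$.

Let $\varphi$ fall from $1$ to $0$ within this interval, with $|\varphi^{(j)}|\le C_jD^j$. There $|\cot^{(j)}|\le C_jD^{j+1}$, so $[L^j\varphi]\le C_jd^jD^{2j+\alpha}$. By (6.3), $[L^a\varphi]\le Cd^aD^s$.

We may therefore take $\eta=c\Lambda D^{-s}$ in (6.15); note that $\eta\le c\Lambda b^s\le1$. This gives
$$c\Lambda D^{-s}\big(\|Z\|_\infty/2-1\big)\le C\Lambda b^s=C\Lambda d^sD^{-s}.\qquad∎$$

*The lower bound in (ii).* If $b\le h$, it follows from (i). Suppose $b>h$. We need only consider kernels with risk at most $2\Lambda^2\Phi_s(b)^2$. Put $\sin\vartheta=(1-\varepsilon)b$. If $N=0$, then $Z=0$. Otherwise (6.14), Lemma 6.7 and Lemma 6.3 with $\nu=d$ give
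$$\max_{[0,\vartheta]}|Z|\le Cd^se^{-d\Upsilon(1-\varepsilon)}\longrightarrow0.$$
Apply (6.16) with the largest admissible $\eta$, and then let $\varepsilon\to0$.

*The converse in (iii).* Suppose that $Nh/d$ is bounded along a subsequence. Along it, we may assume $h\le C_0b$ and $h\le h_0<1$. Constants may now depend on $C_0$ and $h_0$.

Let $K$ have risk at most $2\Lambda^2\Phi_s(h)^2$. Its variance under the uniform density is $\|K-1\|_2^2/n$, so $\|K-1\|_2^2\le Ch^{-d}$. The Cauchy–Schwarz inequality and (2.1) give
$$|Z(\theta)|\le C(\sin\theta/h)^{d/2},\qquad0\le\theta\le\pi/2.$$

Put $\vartheta_0=\arcsin h$ and $F(z)=Z((1+z)\vartheta_0)/(Cd^s)$, with $C$ large. This is an entire function of exponential type at most $D\vartheta_0\le2C_0d$. By Lemma 6.7, $|F|\le1$ on $\mathbb R$. The last display and the concavity of $\log\sin$ give
$$\log|F(-y)|\le-c_0\,d\,y\quad(0\le y\le1),\qquad c_0=\tfrac12\sqrt{1-h_0^2}. \tag{6.17}$$

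If an entire function of exponential type $\kappa$ is bounded on $\mathbb R$, then its log-modulus is at most $\kappa|\operatorname{Im}z|$ plus the Poisson integral of its log-modulus on $\mathbb R$ [3, Chapter 6]. For nonreal $z$ with $|z|\le2\delta<1$, this yields
$$\frac{\log|F(z)|}d\le|\operatorname{Im}z|\Big(2C_0-\frac{c_0}\pi\int_{2\delta}^1\frac{y\,dy}{|z+y|^2}\Big)\le|\operatorname{Im}z|\Big(2C_0-\frac{c_0}{4\pi}\log\frac1{2\delta}\Big).$$
Fix $\delta>0$ so small that the last bracket is at most $-1$. We also require $(1+\delta)^s\le2$ and $(1+\delta)\arcsin h_0<\pi/2$.

The sub-mean value inequality on circles of radius $\delta$ gives $\log|F(x)|\le-2\delta d/\pi$ for real $|x|\le\delta$. Together with (6.17), this shows that $|Z|\le Cd^se^{-cd}$ on $[0,\vartheta]$, where $\vartheta=(1+\delta)\vartheta_0$.

By (4.2), $\Phi_s(\sin\vartheta)\ge(1+\delta)^s\Phi_s(h)$. Hence $\eta=(1+\delta)^{s/2}\Lambda\Phi_s(h)$ satisfies (6.9) for small $\varepsilon$ and large $d$. Along the subsequence, (6.16) and (i) now give
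$$\liminf\frac{R_{n,N}^{\rm ker}}{R_n}\ge(1+\delta)^s>1.$$
This contradicts $R_{n,N}^{\rm ker}\sim R_n$ and completes the proof. ∎
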